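\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,hyperref}
\setlist{noitemsep,topsep=2pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rgt}{\mathrm{rgt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Rex}{R_{\mathrm{ex}}}
\newcommand{\Best}{\textsc{Best}}
\newcommand{\Respond}{\textsc{Respond}}
\newcommand{\Step}{\textsc{Step}}
\newcommand{\Walk}{\textsc{Regret-Walk}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\title{\bfseries Auditing Incentive Compatibility with a Number of Auctions Independent of the Number of Items}
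\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many auctions a bidder with black-box access needs in order to detect Incentive Compatibility (IC) regret in a mechanism that sells $d$ items. Values are additive, independent and log-concave. Outcomes are noisy and the mechanism is arbitrary. Suppose that some misreporting strategy gains $\eps$ per item on average, and that its bids are distributed like truthful bids, or like any other distribution that we can sample. We give an algorithm that uses $\mathrm{poly}(1/\eps)$ auctions and exhibits a value and a bid whose IC regret is at least $\mathrm{poly}(\eps)$ per item. Neither bound depends on $d$. In contrast, estimating the gain of the best such strategy, even within a constant factor, takes $2^{\Omega(d)}$ auctions. The algorithm also works when payments are hidden. It then tests whether an allocation rule is implementable or, equivalently, whether a map is an optimal transport map, again with a number of queries independent of the dimension.
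\end{abstract}

\section{Introduction}
An advertiser rarely buys a single kind of impression. A campaign submits one bid for each keyword, placement or audience, and the platform may let every outcome depend on the whole bid vector. Feng, Schrijvers and Sodomka~\cite{FSS19} asked how a bidder who sees only her own allocations and payments can measure the incentive to misreport, attach an error bar to the measurement, and do so in few auctions. Their \emph{demand-side platform (DSP) problem} concerns the worst-case IC regret
\[
\Rmax=\sup_{v,b}\rgt(v,b),\qquad \rgt(v,b)=u(v,b)-u(v,v),
\]
where $u(v,b)$ is the expected utility of bidding $b$ with value $v$. They treat each bid as a bandit arm. With $d$ items, even a coarse grid has exponentially many arms.

Some relaxation is unavoidable, because no experiment will find a bargain that is reserved for one secret bid. We therefore ask the auditor to detect those lies that use bids she is able to sample. Given a value distribution $\mu$ and a bid distribution $\beta$, let
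\begin{equation}\label{eq:R}
R(\beta)=\sup\big\{\E[\rgt(v,b)] : v\sim\mu,\ b\sim\beta\big\},
\end{equation}
where the supremum is over all joint laws with these marginals. The liars may know the whole mechanism and may match values to bids in any way. The case $\beta=\mu$ describes lies that leave the bid statistics unchanged. With $\Rex=\E_{v\sim\mu}\sup_b\rgt(v,b)$ denoting the ex-ante regret, we have $R(\beta)\le\Rex\le\Rmax$.

The relaxed problem still looks exponential. A given bid may be profitable for only an exponentially small fraction of the values, and the auditor is not told which ones. Our main result is that its cost nevertheless does not depend on the dimension. Measure utility per item, and let $\mu$ be a product of log-concave distributions. \emph{If $R(\beta)\ge\eps$, then $\mathrm{poly}(1/\eps)$ auctions suffice to find a pair with $\rgt(v,b)\ge\mathrm{poly}(\eps)$, however large $d$ is.} The other two comparisons among the three notions of regret are infeasible:
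\begin{center}
\begin{tabular}{llll}
\toprule
Accept if & Reject if & Auctions & \\
\midrule
$\Rmax=0$ & $\Rex\ge1/2$ & no finite number suffices & Theorem~\ref{thm:lower}(a)\\
$\Rex\le\eta$ & $R(\mu)\ge1/200$ & at least $2^{\Omega(\eta d)}$ & Theorem~\ref{thm:lower}(b)\\
$\Rmax\le\mathrm{poly}(\eps)$ & $R(\mu)\ge\eps$ & at most $\mathrm{poly}(1/\eps)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} gives the algorithm and its analysis, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:ext} treats hidden payments and correlated values. The appendix proves the supporting lemmas.

\subsection{Related Work}
Lahaie et al.~\cite{LMSV18} introduced black-box tests of IC. The closest work to ours is~\cite{FSS19}, whose bound for the DSP problem is quadratic in the number of possible bids. Milionis and Pires~\cite{MP26} test single-parameter mechanisms in Hamming distance, and leave open the testing of approximate IC in the sense of utility. Balcan, Sandholm and Vitercik~\cite{BSV19} estimate the regret of known multi-item mechanisms by searching a cover of the type space, which in general has size exponential in $d$. For learned auctions, regret is usually estimated by gradient ascent~\cite{DFNPR19}, which can underestimate it~\cite{YZWW26}. We know of no earlier guarantee for general multi-item mechanisms whose cost is independent of $d$.

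Rochet~\cite{R87} characterized implementable allocation rules by cyclic monotonicity. Exact local-to-global versions appear in~\cite{SY05,AK08}. The role of deviations that preserve the type distribution is known from~\cite{HKM11,BH11,Rah24}. IC also implies that the truthful utility is convex, and convexity testing is well studied~\cite{BRY14,CDNSW25}. That condition alone does not control regret: in every pay-your-bid auction the truthful utility is identically zero.

\subsection{Contributions}
\begin{enumerate}
\item We give an auditor that finds an explicit profitable misreport, with an error bar, in a number of auctions independent of $d$ (Theorem~\ref{thm:main}). It needs no continuity or monotonicity of the mechanism.
\item We prove that none of $\Rmax$, $\Rex$ and $R(\mu)$ can be approximated on its own with subexponentially many auctions (Theorem~\ref{thm:lower}).
\item We obtain a robust, dimension-free form of Rochet's theorem, which is also a test for the optimality of a transport map (Theorem~\ref{thm:nopay}).
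\end{enumerate}

\section{Model and Preliminaries}\label{sec:model}
Everything is normalized per item. We write $\ip xy=\frac1d\sum_ix_iy_i$ and $|x|^2=\ip xx$, and put $\|X\|^2=\E|X|^2$ for random vectors. Gradients, strong convexity, smoothness (Lipschitz gradient) and the quadratic Wasserstein distance $W$ refer to this inner product. Differential entropy $H$, mutual information $I$ and relative entropy $\KL$ are divided by $d$. The cube $K=[0,1]^d$ has diameter $1$. The letter $Z$ denotes a standard Gaussian vector, so $\|Z\|=1$.

\subsection{Auctions for a Test Bidder}
Values and bids lie in $K$. An auction returns an allocation in $K$ and a payment per item in $[0,1]$.

\begin{assumption}[Stochastic Assumption~\cite{FSS19}]
Given the past, the law of the outcome of an auction depends only on the bid submitted in it.
\end{assumption}

Let $g(b)$ and $p(b)$ be the mean allocation and payment, so that $u(v,b)=\ip v{g(b)}-p(b)$. We assume only that outcomes depend measurably on the bid. The test bidder knows $\mu$, and we use one property of it.

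\begin{definition}
A distribution $\mu$ on $K$ is \emph{$\lambda$-regular} if $W(\mu,\nu)\le\lambda$ for some distribution $\nu$ on $\R^d$ with density $e^{-dV}$, where $V$ is $\lambda^3$-strongly convex and $\lambda^{-3}$-smooth.
\end{definition}

\begin{lemma}\label{lem:regular}
A product of log-concave distributions on $[0,1]$ is $\lambda$-regular for every $\lambda\le1/4$.
\end{lemma}

\subsection{Online Learning Model}
The test bidder works adaptively in blocks of $n$ auctions. In block $i=0,1,\dots$ she bids $b_i$ and observes the average allocation $\tilde g_i$ and payment $\tilde p_i$. Let $\ell_i(x)=\ip x{\tilde g_i}-\tilde p_i$. As in~\cite[Section 5.1]{FSS19}, every submitted bid may also play the role of a value.

\begin{definition}[Empirical IC regret]
$S=\max_{i,j}\{\ell_j(b_i)-\ell_i(b_i)\}\in[0,2]$.
\end{definition}

Let $\hat u=\max_i\ell_i$, the maximum being over all blocks of a run. This random function is convex and $1$-Lipschitz, and
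\begin{equation}\label{eq:hat}
\ell_i\le\hat u,\qquad \hat u(b_i)\le\ell_i(b_i)+S,\qquad |\hat u|\le1\text{ on }K.
\end{equation}

\subsection{More Related Work}
Our tools come from the analysis of sampling algorithms. For an IC mechanism, our walk approximates the log-Laplace proximal sampler of Gopi et al.~\cite{GLLST23}. Our potential is built on entropic optimal transport, for which Conforti, Lacker and Pal~\cite{CLP23} studied a different Langevin dynamics. The first step of Lemma~\ref{lem:explore} follows Durmus, Majewski and Miasojedow~\cite{DMM19}, and Lemma~\ref{lem:step} adapts the interpolation argument of Vempala and Wibisono~\cite{VW19}.

We use the Gaussian maximum-entropy bound in the form $H(X)\le4\|X\|^2$, and three known facts. In the first two, all vectors are square integrable and $Z$ is independent of them and of $Y$. Both follow from their unconditional versions by averaging over $Y$. We write $W^2(X,X'\mid Y)$ for the mean squared Wasserstein distance between the conditional laws.

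\begin{fact}[{\cite[Lemma 5]{DMM19}}]\label{fact:evi}
If $t>0$, $X^+=X+\sqrt{2t}\,Z$ and $H(X^*\mid Y)$ is finite, then
\[
W^2(X^+,X^*\mid Y)\le\|X-X^*\|^2+2t\big[H(X^+\mid Y)-H(X^*\mid Y)\big].
\]
\end{fact}

\begin{fact}[{Chain rule for entropy~\cite[Sections 10.1 and 10.4]{AGS08}}]\label{fact:chain}
Let $c(r)=X+r^2X'+rsZ$ with $s>0$. The conditional score of $c(r)$ is $-\E[Z\mid c(r),Y]/(rs)$. The function $r\mapsto H(c(r)\mid Y)$ is locally absolutely continuous on $(0,\infty)$, with derivative
$\frac1{rs}\,\E\ip{\E[Z\mid c(r),Y]}{c'(r)}$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{DK19}}]\label{fact:lmc}
Let $V,\nu$ be as above, $h\le\lambda^3\le1$, and $z_{j+1}=z_j-h\nabla V(z_j)+\sqrt{2h}\,Z_j$. Then
$W(z_j,\nu)\le(1-\lambda^3h)^j\,W(z_0,\nu)+1.65\,\lambda^{-6}\sqrt h$.
\end{fact}

\section{The Multi-Item DSP Problem}\label{sec:main}
Let $\mu$ be $\lambda$-regular, where $1/\lambda$ is an integer exceeding a sufficiently large absolute constant. For an absolute integer constant $C_0\ge11$, to be fixed later, put
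\[
\tau=\lambda^2,\qquad N=10\lambda^{-10},\qquad\delta=\lambda^{C_0},\qquad h=\delta^2.
\]
\Walk{} (Algorithm~\ref{alg:walk}) starts at the allocation received by one bid from $\beta$. It then alternates two moves. From an allocation $A_k$ it moves to a random value $Y_k$ that would want $A_k$. From $Y_k$ it moves to a noisy best response $A_{k+1}$, computed from scratch. Steps (c) and (d) do not move the walk. They place additional bids, which enter $S$. The iterates may leave $K$, but all bids lie in $K$.

\begin{algorithm}[t]
\caption{Subroutines. Every call uses new auctions, and $\Pi_K$ is the projection onto $K$.}
$\Best(a,\rho)$: Set $\bar g_0=0$ and write $x_j=\Pi_K((a-\bar g_j)/\rho)$. For $0\le j<\delta^{-6}$, bid $x_j$, observe $\tilde g$, and set $\bar g_{j+1}=(1-\omega_j)\bar g_j+\omega_j\tilde g$ with $\omega_j=2/(j+2)$. Return $x_{\delta^{-6}}$.
\medskip

$G_P(a)$: Return $\Best(a,\lambda)+\lambda a$.
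\qquad
$G_\Phi(y)$: Return $\frac2\lambda\big(y-\Best(2y/\lambda,2/\lambda)\big)$.
\medskip

$\Respond(y)$: Set $a_0=0$ and $a_{j+1}=a_j-h(G_P(a_j)-y)+\sqrt{2h\tau}\,Z_j$ for $0\le j<\delta^{-3}$. Return $a_{\delta^{-3}}+\sqrt{2h}\,Z$.
\medskip

$\Step(a,w,t,Z,G)$: Let $c(r)=a-r^2hw+r\sqrt{2ht}\,Z$. Draw $\theta$ uniformly from $[0,1]$. Call $G(c(r_i))$ at $r_i=(i-\theta)h$ for $1\le i\le1/h$. Return $c(1)$.
\end{algorithm}

\begin{algorithm}[t]
\caption{One run of \Walk. Gaussians are fresh unless stated otherwise.}\label{alg:walk}
Draw $b_0\sim\beta$, bid it, and set $A_0=\tilde g_0+\lambda Z$. For $k=0,\dots,N-1$:
\begin{enumerate}[label=(\alph*)]
\item Draw $J$ uniformly from $\{0,\dots,\delta^{-2}-1\}$. Set $y_0=Z$ and, for $j<J$,
\[
w_j=\Respond(y_j)-A_k+\tau\nabla V(y_j),\qquad y_{j+1}=y_j-\delta w_j+\sqrt{2\delta\tau}\,Z_j.
\]
Set $Y_k=y_J$.
\item Set $A_{k+1}=\Respond(Y_k)$.
\item Set $a'_0=A_k$. For $j<\delta^{-3}$, set $a'_{j+1}=\Step(a'_j,\,G_P(a'_j)-Y_k,\,\tau,\,Z_j,\,G_P)$, reusing the Gaussians $Z_j$ of the call in (b).
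\item Set $z_0=Y_k$ and $z'_0=0$. For $j<\lambda^{-4}/h$, with one fresh $Z_j$ for both updates, set
\[
z_{j+1}=\Step(z_j,\nabla V(z_j),1,Z_j,G_\Phi),\qquad z'_{j+1}=z'_j-h\nabla V(z'_j)+\sqrt{2h}\,Z_j.
\]
The law of the last $z'_j$ does not depend on the mechanism. Draw $v_k\sim\mu$ optimally coupled with it, and bid $v_k$.
\end{enumerate}
Return $S$ and a (value, bid) pair that attains it.
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds in every dimension $d$. Let $\mu$ be a product of log-concave distributions on $[0,1]$, and let $\beta$ be any distribution on $K$ that the bidder can sample. Let $\eps,\zeta\in(0,1/2)$ and $\Lambda\ge1$. Repeated runs of \Walk{} use at most $\Lambda\eps^{-C}\ln^2(2\Lambda/\zeta)$ auctions and return a pair $(\hat v,\hat b)$ and a number $\hat S$. For a known $\gamma\ge\eps^C$, with probability at least $1-\zeta$:
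\begin{enumerate}[label=(\roman*)]
\item $|\hat S-\rgt(\hat v,\hat b)|\le\gamma$;
\item if $R(\beta')\ge\eps$ for some distribution $\beta'\le\Lambda\beta$, then $\hat S\ge4\gamma$.
\end{enumerate}
In particular, comparing $\hat S$ with $3\gamma$ distinguishes $\Rmax\le\gamma$ from $R(\beta')\ge\eps$.
\end{theorem}

The theorem rests on the following statement about a single run.

\begin{proposition}\label{prop:main}
There are absolute constants $C_0,C_1$ such that, for every $\lambda$-regular $\mu$, every $\beta$ and every block size, $\E S\le\delta^6$ implies $R(\beta)\le C_1\lambda$.
\end{proposition}

In the lemmas below we assume $\E S\le\delta^6$. We write $O^*(x)$ for a quantity bounded by $c\lambda^{-c}x$, where $c$ is an absolute constant that does not depend on $C_0$. Define the random functions
\begin{gather*}
q_\rho(a)=\max_{x\in K}\Big\{\ip ax-\hat u(x)-\frac\rho2|x|^2\Big\},\\
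P(a)=q_\lambda(a)+\frac\lambda2|a|^2,\qquad
\Phi(y)=\min_{x\in K}\Big\{\hat u(x)+\frac{|y-x|^2}\lambda\Big\}.
\end{gather*}
These are smoothed price and utility functions, used only in the analysis. Both $P$ and $\Phi$ are convex and $(2/\lambda)$-smooth, $P$ is $\lambda$-strongly convex, and $|\nabla\Phi(y)|\le2(|y|+1)/\lambda$. The function $q_\rho$ is $1$-Lipschitz. Since $\ip a{y-x}-\frac\lambda4|a|^2\le|y-x|^2/\lambda$, we have
\begin{equation}\label{eq:fenchel}
\ip ay-P(a)+\frac\lambda4|a|^2\le\Phi(y)+\frac\lambda2\qquad\text{for all }a,y.
\end{equation}
The next four lemmas are proved in the appendix.

\begin{lemma}\label{lem:best}
There is a random variable $\mathsf e$ with $\|\mathsf e\|=O^*(\delta^3)$ such that every call of the run satisfies $|G_P(a)-\nabla P(a)|\le\mathsf e$ or $|G_\Phi(y)-\nabla\Phi(y)|\le\mathsf e$, respectively.
\end{lemma}

\begin{lemma}\label{lem:moments}
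All iterates and drifts in steps (a)--(c) have norm $\|\cdot\|=O^*(1)$. This remains true if the sequence $y_j$ is continued up to $j=\delta^{-2}$.
\end{lemma}

Each iterate also contains an independent Gaussian summand, so the entropies below are finite. For $H(A_k\mid Y_k)$ this follows from $H(A_k\mid Y_k)=H(A_k)+H(Y_k\mid A_k)-H(Y_k)$.

\begin{lemma}\label{lem:respond}
For $A=A_k$, $Y=Y_k$ and $A'=A_{k+1}$,
\[
\E[P(A')-\ip{A'}Y]-\tau H(A'\mid Y)\le\E[P(A)-\ip AY]-\tau H(A\mid Y)+O^*(\delta).
\]
\end{lemma}

\begin{lemma}\label{lem:return}
If $\KL(Y_k\,\|\,\nu)\le\lambda^8$ and $\|Y_k\|\le3$, then $\E\Phi(Y_k)\le\E\hat u(v_k)+O(\lambda)+O^*(\delta)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
The lemmas so far concern only points that the algorithm visits. The liars' values are never visited, and we know no IC constraint that involves them. We account for them through
\[
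M(A)=\sup\big\{\E\ip A{Y^*}-\tau I(A;Y^*) : Y^*\sim\nu\big\},
\]
where the supremum is over all couplings. This is the welfare of the best matching of allocations to values, less a charge for information. The bidder does not compute it. The key step shows that a good matching for $A_k$ yields a good matching for $A_{k+1}$. In it, the data processing inequality takes the place of the missing IC constraints.

\begin{lemma}\label{lem:explore}
Let $A=A_k$, $Y=Y_k$ and $A'=A_{k+1}$. On an extension of the probability space there is $Y_k^*\sim\nu$ such that $M(A)\le\E\ip A{Y_k^*}+\delta$ and
\[
M(A)+\tau\Delta_k\le M(A')+\tau\big[I(A';Y)-I(A;Y)\big]+\E\ip{A-A'}Y+O^*(\delta),
\]
where $\Delta_k=\KL(Y\,\|\,\nu)+\frac{\lambda^3}2\|Y-Y_k^*\|^2$.
\end{lemma}

\begin{proof}
Fix a joint law of $(A,Y^*)$ that attains $M(A)$ up to $\delta$. Its mutual information is finite, and hence so is $H^*=H(Y^*\mid A)$. Continue the sequence $y_j$, in the analysis only, up to $m=\delta^{-2}$. For each $j$, generate $y_j^*$ from $(A,y_j)$ and fresh randomness, so that $(A,y_j^*)$ has the fixed law and $(y_j,y_j^*)$ is an optimal coupling given $A$. Put $D_j=\|y_j-y_j^*\|^2$. By Fact~\ref{fact:evi},
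\[
D_{j+1}\le D_j-2\delta\,\E\ip{w_j}{y_j-y_j^*}+\delta^2\|w_j\|^2+2\delta\tau\big[H(y_{j+1}\mid A)-H^*\big].
\]
Sum over $j<m$ and divide by $2\delta m$. By Lemma~\ref{lem:moments}, $D_0$ and $\|w_j\|$ are $O^*(1)$, and $H(y_m\mid A)-H(y_0\mid A)\le4\|y_m\|^2=O^*(1)$. Therefore
\begin{equation}\label{eq:avg}
\frac1m\sum_{j<m}\Big(\E\ip{w_j}{y_j-y_j^*}+\tau H^*-\tau H(y_j\mid A)\Big)\le O^*(\delta).
\end{equation}
Set $Y^*=Y_k^*=y_J^*$. Strong convexity gives
\[
\ip{\nabla V(Y)}{Y-Y^*}\ge V(Y)-V(Y^*)+\tfrac{\lambda^3}2|Y-Y^*|^2.
\]
Since $Y^*\sim\nu$, we have $\E V(Y^*)-H^*=I(A;Y^*)$. Since conditioning on $J$ reduces entropy,
\[
\E V(Y)-\frac1m\sum_{j<m}H(y_j\mid A)\ge\E V(Y)-H(Y\mid A)=\KL(Y\,\|\,\nu)+I(A;Y).
\]
The law of the output of \Respond{} depends only on its argument. So the average over $j$ of $\E\ip{\Respond(y_j)}{y_j-y_j^*}$ equals $\E\ip{A'}{Y-Y^*}$. Inserting these relations in \eqref{eq:avg} gives
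\[
\E\ip A{Y^*}-\tau I(A;Y^*)+\tau\Delta_k\le\E\ip{A'}{Y^*}-\tau I(A;Y)+\E\ip{A-A'}Y+O^*(\delta).
\]
For the same reason, $Y^*\to Y\to A'$ is a Markov chain. As $(A',Y^*)$ is admissible in the definition of $M(A')$,
\[
\E\ip{A'}{Y^*}\le M(A')+\tau I(A';Y^*)\le M(A')+\tau I(A';Y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Consider the potential $\Psi_k=M(A_k)-\E P(A_k)+\tau H(A_k)$. Add Lemmas~\ref{lem:respond} and~\ref{lem:explore}, using $I(A;Y)=H(A)-H(A\mid Y)$. The inner products and conditional entropies cancel, leaving
\begin{equation}\label{eq:mono}
\Psi_k+\tau\Delta_k\le\Psi_{k+1}+O^*(\delta).
\end{equation}
Fix $C_0$ so large that $N$ times this error, and the $O^*(\delta)$ term of Lemma~\ref{lem:return}, are at most $\lambda$.

We first bound the potential from above. Choose also $Y_N^*\sim\nu$ with $M(A_N)\le\E\ip{A_N}{Y_N^*}+\delta$. Since $\tau H(A_k)\le\frac\lambda4\|A_k\|^2$, inequality \eqref{eq:fenchel} gives, for all $k\le N$,
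\begin{equation}\label{eq:upper}
\Psi_k\le\E\Phi(Y_k^*)+\lambda\le1+W^2(\mu,\nu)/\lambda+\lambda\le2.
\end{equation}

Next we bound $\Psi_0$ from below. Take any coupling $(v,b_0)$ of $\mu$ and $\beta$, with $v$ generated from $b_0$ and fresh randomness. Couple $Y^*\sim\nu$ optimally with $v$. Then $\E\ip{A_0}{Y^*}\ge\E\ip{\tilde g_0}v-\lambda$ and
\[
\tau\big[H(A_0)-I(A_0;Y^*)\big]=\tau H(A_0\mid Y^*)\ge\tau H(\lambda Z)\ge-\lambda.
\]
Also $q_\lambda(\tilde g_0)\le\tilde p_0$, because $\hat u\ge\ell_0$. Hence $\E P(A_0)\le\E\tilde p_0+2\lambda$, and
\begin{equation}\label{eq:start}
\Psi_0\ge\E\ell_0(v)-4\lambda\ge-2.
\end{equation}

Summing \eqref{eq:mono} now gives $\tau\sum_{k<N}\Delta_k\le5$, so $\Delta_k\le\lambda^8$ for some $k$. For this $k$ we have $\|Y_k-Y_k^*\|\le\lambda^2$. As $\|Y_k^*\|\le2$, we also have $\|Y_k\|\le3$ and $\|\nabla\Phi(Y_k^*)\|\le6/\lambda$. By convexity, $\E\Phi(Y_k^*)\le\E\Phi(Y_k)+6\lambda$. Combine this with \eqref{eq:start}, with $\Psi_0\le\Psi_k+\lambda$, with \eqref{eq:upper} and with Lemma~\ref{lem:return}. The result is
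\begin{equation}\label{eq:final}
\E\ell_0(v)\le\E\hat u(v_k)+O(\lambda).
\end{equation}
The left side equals $\E u(v,b_0)$. The point $v_k\sim\mu$ was submitted as a bid, so \eqref{eq:hat} gives $\E\hat u(v_k)\le\E u(v,v)+\E S$. Thus $\E\,\rgt(v,b_0)\le O(\lambda)$ for every coupling.
\end{proof}

To prove Theorem~\ref{thm:main}, take $\lambda=\Theta(\eps)$ with $C_1\lambda<\eps$, apply Lemma~\ref{lem:regular}, and set $\gamma=\delta^6/8$. Make $T=\lceil4\Lambda\delta^{-6}\ln(2/\zeta)\rceil$ independent runs and report the one with the largest $S$.

Suppose that $R(\beta')\ge\eps$. A run started from $\beta'$ has $\E S>\delta^6$ by Proposition~\ref{prop:main}, and so has $S\ge4\gamma$ with probability at least $\delta^6/4$. For a run started from $\beta$ this probability is at least $\delta^6/(4\Lambda)$. Hence (ii) fails with probability at most $\zeta/2$.

A run has $O(N\delta^{-11})\le\delta^{-12}$ blocks. The errors $|\tilde g_i-g(b_i)|$ and $|\tilde p_i-p(b_i)|$ have mean at most $n^{-1/2}$, and one auction changes them by at most $1/n$. Take $n=O(\gamma^{-2}\ln(T\delta^{-12}/\zeta))$. By McDiarmid's inequality and a union bound, all these errors are at most $\gamma/4$ with probability at least $1-\zeta/2$. This gives (i). The number of auctions is at most $T\delta^{-12}n$, as claimed. \qed

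\subsection{Discussion}
The proof never shows that the walk mixes, and for a general mechanism it need not. If the walk is trapped in a way that matters, then either the coupled chains of steps (b) and (c) stay apart or the observed allocations fail to integrate to a utility function. Both failures make $S$ large. If $S$ is small, then \eqref{eq:mono} carries the liars' gain along the walk until the bidder can compare it with truthful utility.

The exponent $C$ is large and we have not optimized it. The theorem settles the dependence on the number of items, but does not yet give a practical procedure.

\section{The Estimation Problem}\label{sec:lower}
Theorem~\ref{thm:main} compares two different notions of regret. We now show that this is necessary.

\begin{theorem}\label{thm:lower}
Let $\mu$ be uniform on $K$, and let outcomes be noiseless.
\begin{enumerate}[label=(\alph*)]
\item No algorithm with finitely many bids distinguishes $\Rmax=0$ from $\Rex\ge1/2$ with probability $2/3$.
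\item Fix $\eta\in(0,1/200)$, and let $d$ be a large multiple of $4$. Distinguishing $\Rex\le\eta$ from $R(\mu)\ge1/200$ with probability $2/3$ requires $\Omega(2^{\eta d/4})$ bids.
\end{enumerate}
\end{theorem}

For (a), compare the mechanism that never allocates or charges with one that gives everything away at a single uniformly random bid. For (b), we give each bidder a random bundle from a list of her best ones. If only a sparse random set of bundles is on offer, she can hardly do better. If all bundles are on offer, the bidders gain by trading places. Telling the cases apart is a birthday problem. The details are in Appendix~\ref{app:lower}.

\section{Extensions and Discussions}\label{sec:ext}
\subsection{Hidden payments}
When $\beta=\mu$, the payments cancel in \eqref{eq:R}. Writing $g_\#\mu$ for the law of $g(v)$, we get
\[
R(\mu)=\sup_{v,b\sim\mu}\E\ip{g(b)}{v-b}=\tfrac12\Big(\E|v-g(v)|^2-W^2(\mu,g_\#\mu)\Big).
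\]
So $R(\mu)$ is half the excess cost of $g$ as a transport map. By Kantorovich duality, it is also the least ex-ante regret that any real-valued payment rule can achieve with $g$.

\begin{theorem}\label{thm:nopay}
Let $\beta=\beta'=\mu$, and suppose that only allocations are observed. Then Theorem~\ref{thm:main} holds with $(\hat v,\hat b)$ replaced by a cycle $x_1,\dots,x_s,x_{s+1}=x_1$ in $K$, and with $\rgt(\hat v,\hat b)$ replaced by the violation of cyclic monotonicity
\[
\frac1s\sum_{i=1}^s\ip{x_i}{g(x_{i+1})-g(x_i)}.
\]
\end{theorem}

\begin{proof}
The bids of \Walk{} do not depend on payments. For each $k$, add bids at the points $x_{k,i}=b_0+i\lambda(v_k-b_0)$, $1\le i\le1/\lambda$. After the run, choose real numbers $\tilde p_i$ that minimize $S$, shifted so that $\hat u(b_0)=0$. By linear programming duality, this minimum is the largest mean weight of a cycle for the weights $\ip{b_i}{\tilde g_j-\tilde g_i}$. Return such a cycle.

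Suppose that $\E S\le\delta^6$. Properties \eqref{eq:hat} hold, and $\ell_0(v)\ge\ip{\tilde g_0}{v-b_0}-S\ge-1-S$. The proof of \eqref{eq:final} used nothing else about payments. Hence, for every coupling $(v,b_0)$, there is a $k$ with
\[
\E\ip{g(b_0)}{v-b_0}\le\E\hat u(v_k)+O(\lambda).
\]
Applying \eqref{eq:hat} at the consecutive points of the added segment gives
\[
\E\hat u(v_k)\le\lambda\sum_{i=1}^{1/\lambda}\E\ip{g(x_{k,i})}{v_k-b_0}+\E S/\lambda.
\]
The points $b_0$ and $v_k$ are independent samples from $\mu$. Exchanging them shows that the terms $i$ and $1/\lambda-i$ have opposite values. The remaining term, $i=1/\lambda$, contributes at most $\lambda$. So $R(\mu)=O(\lambda)$. Repetition and concentration are as before.
\end{proof}

\subsection{Correlated values}
Theorem~\ref{thm:main} holds with $\mathrm{poly}(1/\lambda)$ in place of $\eps^{-C}$ whenever $\mu$ is $\lambda$-regular for some $\lambda\le c\eps$, where $c$ is a small absolute constant. Appendix~\ref{app:regular} verifies this in two further cases. For $\alpha$-strongly log-concave priors with $\alpha\le1$, such as correlated Gaussians conditioned on $K$, the bound is $\mathrm{poly}(1/(\alpha\eps))$ and again does not depend on $d$. For arbitrary log-concave priors it is $\mathrm{poly}(d/\eps)$.

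\section{Conclusion}
A bidder who cannot estimate any of the three notions of IC regret can still audit a multi-item mechanism. In a number of auctions independent of the number of items, she either finds a profitable lie or learns that no strategy built from the bids she can sample gains much. Three questions remain open: the best exponent of $1/\eps$, the case of independent values that are far from log-concave, and the case of an auctioneer who adapts to past bids.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
Let $\mu'\propto\exp(-\lambda^3\sum_ix_i^2)\,\mu$, which is $2\lambda^3$-strongly log-concave. Each marginal changes by at most $\lambda^3$ in total variation, so $W(\mu,\mu')\le\lambda^{3/2}\le\lambda/2$. Let $\nu$ be the law of $X+\sqrt s\,Z$, where $X\sim\mu'$ and $s=\lambda^3$. Then $W(\mu,\nu)\le\lambda$. The Hessian of the negative log-density of $\nu$ at $y$ is
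\[
s^{-1}\mathrm{Id}-s^{-2}\,\mathrm{Cov}(X\mid X+\sqrt s\,Z=y).
\]
By the Brascamp--Lieb inequality, the covariance is at most $(2\lambda^3+1/s)^{-1}\mathrm{Id}$. So the eigenvalues of the Hessian lie in $[\lambda^3,\lambda^{-3}]$.

If $\mu$ is $\alpha$-strongly log-concave and $2\lambda^3\le\alpha$, the same proof works with $\mu'=\mu$. If $\mu$ is any log-concave distribution on $K$ and $\lambda\le1/(4d)$, then $\mu'$ is within $\lambda^3d\le\lambda^2/4$ of $\mu$ in total variation. Again $W(\mu,\mu')\le\lambda/2$. \qed

\subsection{Proof of Lemma~\ref{lem:best}}
This is the Frank--Wolfe argument~\cite{J13}, applied to each realization of the run. Fix a call $\Best(a,\rho)$ with $\rho\ge\lambda$, and let $q=q_\rho(a)$. Average the observed affine functions with the same weights as the allocations, obtaining $\bar\ell_j$ with slope $\bar g_j$ and $\bar\ell_0=0$. Put
\[
D_j=\max_{x\in K}\Big\{\ip ax-\bar\ell_j(x)-\frac\rho2|x|^2\Big\}.
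\]
The maximum is attained at $x_j$ and is a $(1/\rho)$-smooth function of $\bar g_j$. If $\ell$ is the affine function observed at $x_j$, then
\[
D_{j+1}\le D_j+\omega_j\big(\bar\ell_j(x_j)-\ell(x_j)\big)+\frac{\omega_j^2}{2\rho}\le D_j+\omega_j(q-D_j+S)+\frac{\omega_j^2}{2\rho}.
\]
The second step uses $\ell(x_j)\ge\hat u(x_j)-S$ and $q\ge D_j+\bar\ell_j(x_j)-\hat u(x_j)$. By induction, $D_j-q\le S+2/(\rho(j+2))$ for $j\ge1$.

Let $\hat x=\nabla q_\rho(a)$ be the maximizer in the definition of $q$. For $j\ge1$ we have $\bar\ell_j\le\hat u$, so the objective defining $D_j$ is at least $q$ at $\hat x$. Strong concavity gives $\frac\rho2|x_j-\hat x|^2\le D_j-q$. The output therefore satisfies $|x-\hat x|^2\le\frac2\lambda(S+2\delta^6/\lambda)$. Finally, $\nabla P(a)=\nabla q_\lambda(a)+\lambda a$ and $\nabla\Phi(y)=\frac2\lambda(y-\nabla q_{2/\lambda}(2y/\lambda))$. So we can take $\mathsf e^2=(2/\lambda)^3(S+2\delta^6/\lambda)$. \qed

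\subsection{Proof of Lemma~\ref{lem:moments}}
The recursions of \Respond{} and of step (c) have the form
\[
a_{j+1}=(1-h\lambda)a_j+h(y-x_j)+\sqrt{2h\tau}\,Z_j,\qquad x_j\in K.
\]
Hence $\lambda a_j=(1-h\lambda)^j\lambda a_0+(1-(1-h\lambda)^j)y+\xi_j$ with $\|\xi_j\|\le1+\sqrt{2\tau\lambda}$. In particular $\lambda\,\Respond(y)=\kappa y+\xi$, where $\kappa\in[1/2,1]$ is a constant and $\|\xi\|\le2$.

Since $\E_\nu\nabla V=0$, we have $|\nabla V(0)|\le2\lambda^{-3}$. The map
\[
Q(y)=y-\delta\big(\kappa y/\lambda+\tau\nabla V(y)-\tau\nabla V(0)\big)
\]
fixes $0$ and is $(1-\delta\kappa/\lambda)$-Lipschitz. Step (a) reads $y_{j+1}=Q(y_j)+\delta f_j+\sqrt{2\delta\tau}\,Z_j$, with $\|f_j\|\le\|A_k\|+4/\lambda$.

Let $y_j^\circ$ follow this recursion from $y_0$ with the terms $f_j$ removed. Then $\|y^\circ_{j+1}\|^2\le(1-\delta\kappa/\lambda)\|y_j^\circ\|^2+2\delta\tau$, so $\|y_j^\circ\|\le1$. By contraction, $\|y_j-y_j^\circ\|\le(\lambda\|A_k\|+4)/\kappa$. Thus
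\[
\kappa\|y_j\|\le\lambda\|A_k\|+5,\qquad\lambda\|A_{k+1}\|\le\lambda\|A_k\|+7.
\]
As $\|A_0\|\le2$ and $N=O^*(1)$, all iterates have norm $O^*(1)$. The drifts grow at most linearly in the iterates, with coefficients $O^*(1)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:respond} and~\ref{lem:return}}
Both proofs use the following estimate. The function $f$ in it may depend on the entire run, including the Gaussian of the current step. This dependence is the reason for the calls made inside \Step.

\begin{lemma}\label{lem:step}
Let $a^+=\Step(a,w,t,Z,G)$, where $t\in\{\tau,1\}$, $Z$ is independent of $(a,w,Y)$, and $H(a\mid Y)$ is finite. Let $f$ be a random $L$-smooth function, where $L$, $\|w\|$ and $\|\nabla f(a)\|$ are $O^*(1)$. Suppose that each call at a point $c$ yields a vector $F$ with $|F-\nabla f(c)|\le\mathsf e$, whose law given the past depends only on $(c,Y)$. Then
\[
\E[f(a^+)-f(a)]-t\big[H(a^+\mid Y)-H(a\mid Y)\big]\le h\|\nabla f(a)-w\|^2+O^*(h^2).
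\]
\end{lemma}

\begin{proof}
Put $s=\sqrt{2ht}$ and $B=2h|w|+s|Z|$. Then $\|B\|=O^*(\sqrt h)$, and both $|c'(r)|$ and $|c(r)-a|$ are at most $B$ on $[0,1]$. The derivative of $r\mapsto f(c(r))$ is Lipschitz with constant $LB^2+2h|w|(|\nabla f(a)|+LB)$, whose mean is $O^*(h)$. Replace its integral by the Riemann sum at the points $r_i$, and then replace each gradient by the vector $F_i$ obtained there. Since $\|\mathsf e\|\,\|B\|=O^*(h^2)$,
\[
\E[f(a^+)-f(a)]=\E\Big[h\sum_i\ip{F_i}{c'(r_i)}\Big]+O^*(h^2)=\int_0^1\E\ip{F(r)}{c'(r)}\,dr+O^*(h^2).
\]
Here $F(r)$ denotes the result of a call at $c(r)$ for a fixed $r$. The last step holds because the sum no longer involves $f$ and $\theta$ is independent and uniform.

Fix $r$ and put $\sigma=-\frac s{2rh}\E[Z\mid c(r),Y]$. Fact~\ref{fact:chain} says that $-t\frac d{dr}H(c(r)\mid Y)=\E\ip\sigma{c'(r)}$. Given $(c(r),Y)$, the vector $F(r)$ is independent of $Z$. Since $c'(r)=-2rhw+sZ$,
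\[
\E\ip{F(r)+\sigma}{c'(r)}=-2rh\,\E\ip{F(r)+\sigma}{w+\sigma}\le\frac h2\|F(r)-w\|^2,
\]
where we used $-\ip xy\le|x-y|^2/4$. Moreover,
\[
\int_0^1\|F(r)-w\|^2dr=\E\Big[h\sum_i|F_i-w|^2\Big]\le2\|\nabla f(a)-w\|^2+2\|\mathsf e+LB\|^2,
\]
and the last term is $O^*(h)$. Finally, Fact~\ref{fact:evi} gives $H(c(r)\mid Y)\ge H(a\mid Y)-r^2h\|w\|^2/(2t)$. Integrating over $[r_0,1]$ and letting $r_0\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:respond}]
Let $f(a)=P(a)-\ip aY$ and $m=\delta^{-3}$. Apply Lemma~\ref{lem:step} to each step of (c), with $F=G_P(c)-Y$. The drift is within $\mathsf e$ of $\nabla f$, and $mh^2=\delta$. Summing gives
\[
\E f(a'_m)-\tau H(a'_m\mid Y)\le\E f(A)-\tau H(A\mid Y)+O^*(\delta).
\]
Let $a_j$ be the iterates of the call in (b). The two chains use the same Gaussians, and $a\mapsto a-h\nabla P(a)$ is $(1-h\lambda)$-Lipschitz. So $|a_{j+1}-a'_{j+1}|\le(1-h\lambda)|a_j-a'_j|+2h\mathsf e$, and
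\[
\|a_m-a'_m\|\le e^{-\lambda/\delta}\|A\|+2\|\mathsf e\|/\lambda=O^*(\delta^3).
\]
Since $A'=a_m+\sqrt{2h}\,Z$, Fact~\ref{fact:evi} gives $H(A'\mid Y)\ge H(a'_m\mid Y)-O^*(\delta^6/h)$. Also $\|A'-a'_m\|=O^*(\delta)$. By smoothness and Lemma~\ref{lem:moments}, $\E f(A')\le\E f(a'_m)+O^*(\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:return}]
Let $m=\lambda^{-4}/h$. By Fact~\ref{fact:lmc}, $W(z'_j,\nu)\le2(1-\lambda^3h)^j+\lambda/2$. Hence $\|z'_j\|\le5$ and $\|z'_m-v_k\|\le2\lambda$. The two chains of step (d) use the same Gaussians, so $\|z_j-z'_j\|\le3(1-\lambda^3h)^j$. It follows that
\[
\|z_j\|\le8,\qquad\|\nabla\Phi(z_j)\|\le18/\lambda,\qquad\|z_m-v_k\|\le3\lambda.
\]
Apply Lemma~\ref{lem:step} with $t=1$, constant $Y$, $f=V-\lambda^7\Phi$ and $F=\nabla V(c)-\lambda^7G_\Phi(c)$. Since $\E V(z)-H(z)=\KL(z\,\|\,\nu)$, summing over the $m$ steps gives
\[
\KL(z_m\,\|\,\nu)-\lambda^7\E\Phi(z_m)\le\KL(Y_k\,\|\,\nu)-\lambda^7\E\Phi(Y_k)+\lambda^{-4}(18\lambda^6)^2+O^*(h).
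\]
Relative entropy is nonnegative, so $\E\Phi(Y_k)\le\E\Phi(z_m)+325\lambda+O^*(\delta)$. By the definition of $\Phi$, we have $\E\Phi(z_m)\le\E\hat u(v_k)+9\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}\label{app:lower}
Each bundle $a\in\{0,1\}^d$ costs $1/2$ for every item in it, so value $x$ obtains utility $w_x(a)=\ip{x-\frac12\mathbf 1}a$. Let $B_j$ be the size of a Hamming ball of radius $j$, and put $r=d/4$ and $k=\lfloor\eta d/2\rfloor$. Note that $B_j\ge2B_{j-1}$ for $1\le j\le r$.

Divide $K$ into cubes of side $1/m$, where $m$ is even and large in terms of $d$. For a cell with center $x$, let $L(x)$ consist of the $B_r$ best bundles for $w_x$. Break ties consistently with the coordinate reflections of $K$. We define two random mechanisms, both constant on cells.

\emph{The dense mechanism} gives each cell an independent uniform element of $L(x)$. At least half of $L(x)$ is at distance $r$ or more from the favorite bundle of $x$. Such a bundle loses at least $1/d$ times the sum of the $r$ smallest numbers $|x_i-\frac12|$. For uniform $x$, this sum has mean $r(r+1)/(4(d+1))\ge d/64$.

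Let $m\to\infty$. By the law of large numbers, truthful bidding loses at least $1/128-o(1)$ on average relative to the favorite bundle. By reflection symmetry, the law of $g(b)$ for $b\sim\mu$ tends in probability to the uniform law, which is also the law of the favorite bundle. So some coupling of $\mu$ with itself gives all but an $o(1)$ fraction of the values their favorite bundle. Hence $R(\mu)\ge1/200$ with probability at least $0.99$.

\emph{The sparse mechanism} first draws a set $\mathcal C$ that contains each bundle independently with probability $\vartheta=2^k/B_r$. Each cell then receives an independent uniform element of $L(x)\cap\mathcal C$. If this set is empty, the cell receives any element of $\mathcal C$, or the empty bundle if $\mathcal C$ is empty.

Let $L'(x)$ consist of the $B_{r-2k}$ best bundles. Call the cell \emph{bad} if $\mathcal C$ misses $L(x)$ or meets $L'(x)$. This has probability at most $e^{-2^k}+2^k2^{-2k}\le2^{1-k}$. Let $t$ be the least value of $w_x$ on $L'(x)$. By Harper's inequality~\cite{H66}, the $2k$-neighborhood of any set of $B_{r-2k}$ bundles has at least $B_r$ elements. Each changed item costs at most $1/(2d)$, so all of $L(x)$ has utility at least $t-k/d$. In a good cell, no bundle of $\mathcal C$ has utility above $t$ at the center. The regret of every value in that cell is therefore at most $k/d+1/m$. By Markov's inequality, with probability at least $0.99$,
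\[
\Rex\le k/d+1/m+200\cdot2^{-k}\le\eta.
\]

It remains to compare the two mechanisms. Consider a deterministic algorithm that queries $q$ distinct cells $x_1,\dots,x_q$. Under the dense mechanism, each sequence of answers $a_i\in L(x_i)$ has probability $B_r^{-q}$. Under the sparse mechanism, its probability is at least
\[
\vartheta^q\,\E\Big[\prod_i|L(x_i)\cap\mathcal C|^{-1}\ \Big|\ a_1,\dots,a_q\in\mathcal C\Big]\ge\frac{\vartheta^q}{(2^k+q)^q}\ge B_r^{-q}\big(1-q^22^{-k}\big),
\]
by Jensen's inequality. The two transcripts are thus within $q^22^{-k}$ in total variation, and the same follows for randomized algorithms. Success with probability $2/3$ forces $q^22^{-k}\ge1/4$, that is, $q=\Omega(2^{\eta d/4})$. \qed

\end{document}
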